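# The Mean-Variance Content of Almost Second-degree Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

Portfolio models based on almost second-degree stochastic dominance (ASSD) take the whole return distribution as input. We ask how much of their output is already decided by means and covariances. First, we find the largest violation of second-degree dominance compatible with these moments. This gives a closed-form sufficient condition for ASSD in terms of mean, variance and tracking error. The condition cannot be weakened if the portfolio has nonnegative covariance with the benchmark and returns have no fixed lower limit. It leads to a second-order cone program without scenarios. For a fixed return range and short holding periods, under strict feasibility and no-arbitrage assumptions, this program matches the worst-case value of the full-information problem to first order. Second, for every scenario distribution, the highest-mean portfolio that dominates a benchmark by $\tau$-ASSD (with ties broken by the dominance margin) has at most $(1+\tau)/(2\sqrt\tau)$ times the standard deviation of the mean-variance efficient alternative. We find the exact constant for given scenario probabilities. Third, we compute the worst-case mean-variance efficiency of every differentiable, increasing, strictly concave utility function whose optimal return lies in a given range. Up to squaring $\tau$, the utility functions behind ASSD are exactly those whose optimal portfolios are nearly mean-variance efficient in every market.

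*Key words:* portfolio optimization; almost stochastic dominance; mean-variance analysis; tracking error; distributional robustness

## 1. Introduction

Stochastic dominance constraints are usually adopted in portfolio choice as an alternative to the mean-variance (MV) model of Markowitz (1952). A portfolio that dominates a benchmark by second-degree stochastic dominance (SSD) is preferred by every risk-averse investor (Dentcheva and Ruszczyński 2006). Almost SSD (ASSD), introduced by Leshno and Levy (2002) and corrected by Tzeng et al. (2013), asks only for the agreement of investors whose second derivative of utility varies by at most a factor $\tau$.

Luo et al. (2024) developed a method for optimizing under an ASSD constraint. Their sufficient condition uses means, covariances and lower partial moments on a grid, and the grid is refined until the solution is optimal. They also observed that the optimum lies on the MV frontier as $\tau$ approaches one, and that their empirical ASSD portfolios have lower Sharpe ratios than MV portfolios. This raises the question studied here: **how much of ASSD is mean-variance analysis?** In one direction, what can be guaranteed if the grid is discarded and only means and covariances are kept? In the other, how far from the MV frontier can the full distribution lead us?

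One related stream of research ranks distributions by their moments. Guo et al. (2014) gave moment conditions that are necessary for almost dominance. The closest work to our first result is Müller et al. (2022), who obtained sharp mean and variance conditions for almost *first*-degree dominance. Worst-case expected utilities and partial moments of a single portfolio under mean-covariance information were studied by Popescu (2007) and Chen et al. (2011). Dominance involves a difference between two dependent returns, to which these results do not apply directly. Robust SSD models (Dentcheva and Ruszczyński 2010, Liesiö et al. 2020, Mei et al. 2022) and recent transport characterizations of almost dominance (Light 2026, Müller and Wiesel 2026) work with distributions or sets of distributions.

A second stream asks when MV analysis is a good approximation. It is exact for all distributions only under quadratic utility (Baron 1977). Evidence for other utility functions comes largely from historical data or parametric models (Levy and Markowitz 1979, Simaan 1993, Markowitz 2014).

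Our contributions are as follows.

- We solve the moment problem for the SSD violation area (Theorem 1) and obtain a closed-form sufficient condition for ASSD. It is the best possible moment condition when the covariance with the benchmark is nonnegative and returns have no fixed lower limit (Theorem 2). The same idea strengthens, in every dimension, an inequality of Bołbotowski and Bouchitté (2025) between the Zolotarev and Wasserstein distances (Proposition 3).
- The condition gives a second-order cone program with three auxiliary variables. Apart from degenerate cases, its solution is efficient in the mean, variance and tracking error model of Chow (1995). For short holding periods, under strict feasibility and no arbitrage, knowing the distribution brings no first-order improvement in the worst case (Theorem 3).
- We determine exactly how inefficient, in the MV sense, an ASSD-enhanced portfolio can be (Theorem 4). We do the same for each differentiable, increasing, strictly concave utility function on a given range (Theorem 5). This characterizes the ASSD utility class, up to squaring $\tau$, by approximate MV efficiency.

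Section 2 fixes the setting. Section 3 derives the moment condition, and Section 4 optimizes under it. Section 5 measures the distance to the MV frontier. Sections 6 and 7 contain a discussion and the conclusion. Proofs are in Appendix A.

## 2. Preliminaries

There are $n$ base assets with returns $X_1,\dots,X_n$ and a benchmark with return $Y$. Returns take finitely many values and, unless stated otherwise, lie in $[a,b]$. A portfolio is a vector in $\Lambda=\{\lambda\ge0:\sum_i\lambda_i=1\}$, and we identify it with its return $X=\sum_i\lambda_iX_i$. We write $\mu_X$ and $\sigma_X$ for mean and standard deviation, $\mu_i$ for the mean of $X_i$, and $\Delta=\mu_X-\mu_Y$. The tracking error is $\sigma_{X-Y}$.

Let $F^{(2)}(z)=\mathbb E(z-X)_+$ and $G^{(2)}(z)=\mathbb E(z-Y)_+$. For every $c$,
$$2\int_{-\infty}^cF^{(2)}(z)\,dz=\mathbb E(c-X)_+^2. \tag{1}$$

**Definition 1 (ASSD).** For $\tau>1$, $X$ dominates $Y$ by $\tau$-ASSD on $[a,b]$ if $\Delta\ge0$ and
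$$\tau\int_a^b\big(F^{(2)}-G^{(2)}\big)_+\,dz\le\int_a^b\big(G^{(2)}-F^{(2)}\big)_+\,dz.$$

For $\Delta\ge0$, define
$$V=\int_{\mathbb R}\big(F^{(2)}-G^{(2)}\big)_+\,dz,\qquad Q=\sigma_Y^2-\sigma_X^2+\Delta(2b-\mu_X-\mu_Y). \tag{2}$$
The integrand of the SSD violation $V$ vanishes outside $[a,b]$, and $Q=\mathbb E(b-Y)^2-\mathbb E(b-X)^2$. As in Luo et al. (2024), identity (1) shows that $\tau$-ASSD is equivalent to
$$\Delta\ge0\quad\text{and}\quad 2(\tau-1)V\le Q. \tag{3}$$

Let $U_2^*(\tau)$ be the set of nondecreasing differentiable functions $u$ on $[a,b]$ such that, for some $c>0$,
$$c(y-x)\le u'(x)-u'(y)\le c\tau(y-x)\qquad\text{for all }x<y.$$
For measurable $w:[a,b]\to[1,\tau]$, the function $u_w(x)=-\int_a^bw(z)(z-x)_+dz$ belongs to this set with $c=1$. We have $\mathbb Eu_w(X)-\mathbb Eu_w(Y)=\int_a^b w\,(G^{(2)}-F^{(2)})$. Hence, for $\Delta\ge0$, the *dominance margin* satisfies
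$$S(X):=\tfrac12Q-(\tau-1)V=\min_w\{\mathbb Eu_w(X)-\mathbb Eu_w(Y)\}. \tag{4}$$

The portfolio problem is
$$\max_{\lambda\in\Lambda}\ \mu_X\quad\text{s.t. } X\text{ dominates }Y\text{ by }\tau\text{-ASSD}. \tag{5}$$
An *ASSD-enhanced portfolio* is an optimal solution of (5), with ties broken in favor of the largest margin.

## 3. Mean-variance conditions for ASSD

### 3.1. Worst-case SSD violation

The only quantity in (3) that is not determined by the first two moments is $V$. We begin by finding how large it can be.

**Definition 2 (Relative Risk).** The relative risk of $X$ against $Y$ is
$$R=\inf_{0\le\theta<1}\frac{\operatorname{Var}(X-\theta Y)}{1-\theta^2}. \tag{6}$$

With $r=(1-\theta)/(1+\theta)\in(0,1]$, the ratio in (6) equals $\frac12(\sigma_X^2-\sigma_Y^2)+\frac14(\sigma_{X-Y}^2/r+r\sigma_{X+Y}^2)$. Minimizing over $r$ gives
$$R=\begin{cases}\frac12\big(\sigma_X^2-\sigma_Y^2+\sigma_{X-Y}\,\sigma_{X+Y}\big)&\text{if }\operatorname{Cov}(X,Y)\ge0,\\[2pt] \sigma_X^2&\text{if }\operatorname{Cov}(X,Y)\le0.\end{cases} \tag{7}$$

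**Theorem 1.** *Fix means $\mu_X\ge\mu_Y$ and a covariance matrix for $(X,Y)$. Over all finitely valued pairs with these moments and unrestricted range, $\sup 2V=R$. The supremum is approached by pairs with four scenarios. If $\operatorname{Cov}(X,Y)\ge0$, these pairs can be chosen with all outcomes at most $b$, for any given $b>\mu_X$.*

The worst case is a single rare crash in which the portfolio falls further than the benchmark. Such a crash has a vanishing effect on the means, which is why $R$ does not depend on $\Delta$.

### 3.2. Mean-variance ASSD

**Definition 3 (MV-ASSD).** $X$ dominates $Y$ by $\tau$-MV-ASSD if $\Delta\ge0$ and $(\tau-1)R\le Q$. When $\operatorname{Cov}(X,Y)\ge0$, the second inequality reads
$$(\tau+1)(\sigma_X^2-\sigma_Y^2)+(\tau-1)\,\sigma_{X-Y}\,\sigma_{X+Y}\le2\Delta(2b-\mu_X-\mu_Y). \tag{8}$$

**Theorem 2.** *(1) For returns in $[a,b]$, $\tau$-MV-ASSD implies $\tau$-ASSD.*

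*(2) Suppose that $\mu_Y\le\mu_X<b$ and $\operatorname{Cov}(X,Y)\ge0$, and that (8) fails. Then there are a number $a$ and a four-scenario pair in $[a,b]$, with the same means and covariance matrix, for which $\tau$-ASSD fails.*

Two special cases are worth noting. If only the marginal means and variances are known, the pair may be taken uncorrelated, and the sharp condition becomes $\tau\sigma_X^2\le\sigma_Y^2+\Delta(2b-\mu_X-\mu_Y)$. This is a second-degree counterpart of the rule of Müller et al. (2022).

As $\tau\to\infty$, the condition forces $R=0$, which means that $X-\theta Y$ is constant for some $\theta\in[0,1]$. In the setting of Theorem 2(2), moments therefore certify SSD only for portfolios that take no active risk. For finite $\tau$, they put a finite price on that risk.

**Example 1.** Suppose that $\sigma_X=\sigma_Y=\sigma$, the covariance is nonnegative, and $\sigma_{X-Y}>0$. Then (8) is a hurdle for the information ratio:
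$$\frac{\Delta}{\sigma_{X-Y}}\ge\frac{(\tau-1)\sqrt{4\sigma^2-\sigma_{X-Y}^2}}{2(2b-\mu_X-\mu_Y)}.$$
Let $\sigma=1\%$, $\Delta=0.1\%$ and $2b-\mu_X-\mu_Y=20\%$. The marginal moments certify $\tau=3$. A tracking error of $0.6\%$ raises this to about $4.5$, and a tracking error of $0.2\%$ raises it to about $11$.

## 4. Optimization model

### 4.1. MV-ASSD-enhanced portfolio optimization

Replacing ASSD by MV-ASSD in (5) gives the following problem.
$$\begin{aligned}\max_{\lambda\in\Lambda,\ \theta,g,r\ge0}\quad&\mu_X\\ \text{s.t.}\quad&\mu_X\ge\mu_Y,\\ &(b-\mu_X)^2+\sigma_X^2+(\tau-1)r\le(b-\mu_Y)^2+\sigma_Y^2,\\ &\operatorname{Var}(X-\theta Y)\le gr,\qquad g+\theta^2\le1.\end{aligned} \tag{9}$$

**Proposition 1.** *Problem (9) is a second-order cone program. Its feasible portfolios are exactly those that dominate $Y$ by $\tau$-MV-ASSD.*

The size of (9) does not depend on the number of scenarios. Its solutions have a familiar form.

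**Proposition 2.** *Let $X^*$ solve (9). Suppose that $\sigma_{X^*-Y}>0$ and $\mu_{X^*}<\max_i\mu_i$. Let $\theta$ attain (6) for $X^*$, and put*
$$\omega=\frac{(\tau-1)\theta}{\tau-\theta^2}\in[0,1).$$
*Then $X^*$ minimizes $(1-\omega)\sigma_X^2+\omega\,\sigma_{X-Y}^2$ among portfolios with mean at least $\mu_{X^*}$. If all its weights are positive and $Y$ is a portfolio of the base assets, then $X^*=\omega Y+(1-\omega)Z$, where $Z$ has minimum variance for its mean when short sales are allowed.*

Roll (1992) criticized tracking error optimization for ignoring total risk. Chow (1995) and Jorion (2003) proposed controlling both kinds of risk. Proposition 2 derives this practice from expected utility. Tracking error enters because the manager must beat the benchmark for every investor in $U_2^*(\tau)$ without knowing the tails. Its weight is positive whenever $X^*$ is positively correlated with $Y$.

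**Example 2.** Examples 2 and 3 of Luo et al. (2024) have two independent risky assets with means $0.15,\,0.10$ and standard deviations $0.35,\,0.20$. The riskless return is $0.06$, and $\mu_Y=0.06$, $\sigma_Y=0.04$, $b=0.5$, $\tau=6$. Taking $Y$ independent of the assets, the constraint is $6\sigma_X^2\le0.0016+\Delta(0.88-\Delta)$. The solution is $\lambda\approx(0.117,0.160,0.723)$, with mean $0.0769$. Their full-information solution has mean $0.0985$, so moments alone secure about 44% of the gain over the benchmark.

### 4.2. Tightness for short holding periods

Theorem 2 treats one portfolio at a time and lets the lower limit $a$ vary. We now fix the range and find a single market that is worst for all portfolios at once, with no restriction on the signs of the covariances.

Fix $a<0<b$, a vector $m=(m_0,\dots,m_n)$ and a covariance matrix $\Sigma$. For a period of length $\eta$, let $\mathcal M_\eta$ be the set of finitely supported laws of $(Y,X_1,\dots,X_n)$ on $[a,b]^{n+1}$ with mean $\eta m$ and covariance $\eta\Sigma$. Let $v(P)$ be the value of (5) under the law $P$. Let $v_{MV}(\eta)$ be the value of (9) for these moments.

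Put $\delta_\lambda=\sum_{i\ge1}\lambda_im_i-m_0$. With variances and $R$ computed from $\Sigma$, put
$$C(\lambda)=\sigma_X^2-\sigma_Y^2+(\tau-1)R-2b\,\delta_\lambda,\qquad \delta^*=\max\{\delta_\lambda:\lambda\in\Lambda,\ C(\lambda)\le0\}.$$

**Theorem 3.** *Suppose that some $\bar\lambda\in\Lambda$ has $\delta_{\bar\lambda}>0$ and $C(\bar\lambda)<0$. Suppose also that no portfolio with $\delta_\lambda>0$ has zero tracking error. Then $\delta^*>0$ and, as $\eta\to0$,*
$$\eta(m_0+\delta^*)-O(\eta^2)\le v_{MV}(\eta)\le\inf_{P\in\mathcal M_\eta}v(P)\le\eta(m_0+\delta^*)+O(\eta^{5/4}).$$

The gain over the benchmark is of order $\eta$. In the worst market, an investor who is told the entire distribution before choosing can add only a vanishing fraction to the gain secured by (9).

## 5. Distance to the mean-variance frontier

### 5.1. ASSD-enhanced portfolios

We now turn to the second direction of our question. Suppose that the base assets have $T\ge3$ scenarios with positive probabilities, the two smallest being $p_1$ and $p_2$. Define
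$$\rho=\sqrt{\frac{p_1p_2}{(1-p_1)(1-p_2)}},\qquad \kappa=\frac{2\sqrt\tau+(1+\tau)\rho}{1+\tau+2\sqrt\tau\,\rho}\ \ge\ \frac{2\sqrt\tau}{1+\tau}. \tag{10}$$
For equally likely scenarios, $\rho=1/(T-1)$.

**Theorem 4.** *Let $X$ be an ASSD-enhanced portfolio for any benchmark. Every portfolio $Z$ with $\mu_Z\ge\mu_X$ satisfies $\sigma_Z\ge\kappa\,\sigma_X$. For every $\tau>1$ and every such vector of scenario probabilities, equality occurs in a market with three base assets, one of which is the benchmark, and with $\mu_X>\mu_Y$.*

Thus ASSD retains at least the fraction $\kappa$ of the Sharpe ratio of any portfolio with the same mean, for any riskless rate below that mean. The fraction exceeds 94% for $\tau=2$ and 69% for $\tau=6$, whatever the number of assets or scenarios. It falls to $\rho$ as $\tau\to\infty$.

The theorem also locates the portfolio. If $Z$ has minimum variance subject to $\mu_Z\ge\mu_X$, then $\operatorname{Cov}(Z,X-Z)\ge0$. Hence $\sigma_{X-Z}^2\le\sigma_X^2-\sigma_Z^2$, and
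$$\sigma_{X-Z}\le\frac{\tau-1}{\tau+1}\,\sigma_X .$$
This gives a rate for the approach to the MV frontier observed by Luo et al. (2024).

### 5.2. Individual decision makers

We next show that the ASSD class is essentially the only one with such a guarantee. Let $u:\mathbb R\to[-\infty,\infty)$ be concave and differentiable near $[a,b]$. Assume that it is increasing and strictly concave on $[a,b]$. In this subsection, a *market* is any convex set of finitely valued returns on one probability space.

**Definition 4 (Worst-case MV Efficiency).** $\operatorname{eff}(u)$ is the infimum of $\sigma_Z/\sigma_X$ over all markets and all $X,Z$ in the market such that $X$ maximizes expected utility, $X$ is nonconstant with values in $[a,b]$, and $\mu_Z\ge\mu_X$. Only $X$ is required to lie in $[a,b]$.

For distinct $x,y\in[a,b]$, define
$$s(x,y)=\frac{u'(x)-u'(y)}{y-x},\qquad \chi(u)=\sup_{x,y,z\in[a,b],\ x,z\ne y}\frac{s(x,y)}{s(z,y)}. \tag{11}$$
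So $\chi(u)$ compares the slopes of chords of marginal utility that share an endpoint.

**Theorem 5.** *For every such $u$,*
$$\operatorname{eff}(u)=\frac{2\sqrt{\chi(u)}}{1+\chi(u)},$$
*where the right-hand side is zero if $\chi(u)=\infty$.*

**Corollary 1.** *For every such $u$ and every $\tau\ge1$,*
$$u\in U_2^*(\tau)\ \Longrightarrow\ \operatorname{eff}(u)\ge\frac{2\sqrt\tau}{1+\tau}\ \Longrightarrow\ u\in U_2^*(\tau^2).$$
*Neither implication can be improved uniformly over ranges $[a,b]$.*

The case $\tau=1$ is the classical link between MV analysis and quadratic utility. Corollary 1 is its quantitative form. In particular, $\operatorname{eff}(u)>0$ if and only if $u$ belongs to some ASSD class.

**Example 3.** For logarithmic utility of gross returns in $[a,b]\subset(0,\infty)$, we have $s(x,y)=1/(xy)$ and $\chi=b/a$. Therefore
$$\operatorname{eff}(\log)=\frac{2\sqrt{ab}}{a+b},$$
the geometric mean of the extreme returns divided by their arithmetic mean. If the growth-optimal portfolio never loses more than 30% or gains more than 40%, its MV efficiency is at least $2\sqrt2/3\approx0.943$ in every market.

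## 6. Discussion

Theorem 1 is related to the theory of probability metrics. For laws on $\mathbb R^k$ with equal means, the Zolotarev distance $\zeta_2$ is the supremum of $\mathbb Ef(X)-\mathbb Ef(Y)$ over functions with 1-Lipschitz gradient. On the line, $\zeta_2=\int|F^{(2)}-G^{(2)}|$. Let $W_2$ be the quadratic Wasserstein distance, and let $\sigma_X^2=\mathbb E|X-\mathbb EX|^2$. Bołbotowski and Bouchitté (2025, Theorem 4.1) proved that $\zeta_2\le\frac12(\sigma_X+\sigma_Y)W_2$, with equality only for dilations. The following is the optimal bound at each distance.

**Proposition 3.** *For laws on $\mathbb R^k$ with equal means and finite second moments,*
$$\zeta_2\le\tfrac12W_2\sqrt{2\sigma_X^2+2\sigma_Y^2-W_2^2}.$$
*Fix $\sigma_X,\sigma_Y$ and $d\in[\,|\sigma_X-\sigma_Y|,\sqrt{\sigma_X^2+\sigma_Y^2}\,]$. The supremum of $\zeta_2$ subject to $W_2\le d$ is the right-hand side evaluated at $W_2=d$.*

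Since $W_2\ge|\sigma_X-\sigma_Y|$, this implies their inequality. It is strictly stronger whenever $W_2>|\sigma_X-\sigma_Y|$.

Some ingredients of Section 5 are classical. The link between Sharpe ratios and correlation with marginal utility underlies Hansen and Jagannathan (1991). The constant $2\sqrt\tau/(1+\tau)$ is that of Kantorovich's inequality, and the lower bound in Theorem 5 uses the device of Diaz and Metcalf (1963). The same constant governs steepest descent for smooth strongly convex functions (de Klerk et al. 2017). For equal probabilities, the bound $1/(T-1)$ on the correlation of similarly ordered vectors appears in Hwang and Hu (1994).

Our results are worst-case statements and treat the moments as known. We have not determined the exact moment condition when both ends of the range and the period length are fixed. In that case MV-ASSD remains sufficient, but it may be conservative.

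## 7. Conclusion

ASSD is close to mean-variance analysis in both directions. Means and covariances certify it through one inequality involving tracking error, which is sharp under the conditions of Theorems 2 and 3. Conversely, the full distribution can move an ASSD-enhanced portfolio only an explicit distance from the MV frontier. Up to squaring $\tau$, this stability characterizes the utility class on which ASSD is built.

## Appendix A: Proofs

We start with three lemmas.

**Lemma 1.** *Let $h$ have a Lipschitz derivative, with $h(0)=h'(0)=0$ and $0\le h''\le1$ almost everywhere. For all real $x,y$ and $\theta\in[0,1)$,*
$$2h(x)-2h(y)\le\frac{(x-\theta y)^2}{1-\theta^2}.$$

*Proof.* If $xy\le0$, then $2h(x)-2h(y)\le x^2\le(x-\theta y)^2$. Suppose that $xy>0$. The function $h$ is nondecreasing away from zero and $|h'(z)|\le|z|$, so $2h(x)-2h(y)\le(x^2-y^2)_+$. The claim follows from the identity
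$$(x-\theta y)^2-(1-\theta^2)(x^2-y^2)=(\theta x-y)^2.\qquad\square$$

Represent the centered returns $X$ and $Y$ by Euclidean vectors $x$ and $y$ whose inner products are the covariances. Put
$$R_e(x)=\langle x,e\rangle_+^2-\langle y,e\rangle_+^2 .$$
This function is convex and differentiable in $x$.

**Lemma 2.** *If $|e|\le1$, then $R_e(x)\le R$. Moreover, there are $\theta\in[0,1]$ and a vector $e$ with $|e|\in\{0,1\}$ such that $x-\theta y$ is a multiple of $e$ and $R_e(x)=R$. If $x\ne y$, this $\theta$ attains (6). If $\langle x,y\rangle\ge0$, then $\langle x,e\rangle\ge0$ and $\langle y,e\rangle\ge0$.*

*Proof.* The first claim is Lemma 1 with $h(z)=z_+^2/2$, followed by the Cauchy–Schwarz inequality.

If $x=y$, take $\theta=1$ and $e=0$. Otherwise the ratio in (6) tends to infinity as $\theta\to1$, so it has a minimizer $\theta$. Let $L=|x-\theta y|$. If $L=0$, take $e=0$. If $L>0$, take $e=(x-\theta y)/L$ and consider two cases.

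If $\langle x,y\rangle<0$, then $\theta=0$ and $R_e(x)=|x|^2=R$.

If $\langle x,y\rangle\ge0$, the ratio has nonpositive derivative at $0$, so its derivative vanishes at the minimizer. This gives $\langle y,e\rangle=\theta L/(1-\theta^2)$. Hence $\langle x,e\rangle=L/(1-\theta^2)$ and $R_e(x)=L^2/(1-\theta^2)=R$. $\square$

In particular, $R=\max_{|e|\le1}R_e(x)$ is convex in $x$.

**Lemma 3.** *Let $X$ be nonconstant on the $T$ scenarios, and let all chord slopes of $\phi$ lie in $[1,\tau]$. Put*
$$A=\frac{\phi(X)-X}{\tau-1},\qquad B=\frac{\tau X-\phi(X)}{\tau-1}.$$
*Then $\operatorname{corr}(X,\phi(X))\ge\kappa$. Equality holds if $\operatorname{corr}(A,B)=\rho$ and $\tau\sigma_A^2=\sigma_B^2$.*

*Proof.* We have $X=A+B$ and $\phi(X)=\tau A+B$. If $A$ or $B$ is constant, the correlation is one. Otherwise, let $c=\operatorname{corr}(A,B)$.

Both $A$ and $B$ are nondecreasing functions of $X$. Up to constants, they are therefore combinations $\sum_j\alpha_j1_{E_j}$ and $\sum_j\beta_j1_{E_j}$, with nonnegative coefficients, of indicators of nested nontrivial events. For $E\subseteq E'$,
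$$\operatorname{corr}(1_E,1_{E'})=\sqrt{\frac{P(E)}{1-P(E)}\cdot\frac{1-P(E')}{P(E')}}\ge\rho,$$
because $E$ and the complement of $E'$ are disjoint and nonempty. Let $\sigma_j$ be the standard deviation of $1_{E_j}$. The triangle inequality gives
$$\operatorname{Cov}(A,B)\ge\rho\Big(\sum_j\alpha_j\sigma_j\Big)\Big(\sum_j\beta_j\sigma_j\Big)\ge\rho\,\sigma_A\sigma_B .$$
Thus $c\ge\rho$. Next,
$$\operatorname{Cov}(X,\phi(X))=\tau\sigma_A^2+\sigma_B^2+(1+\tau)c\,\sigma_A\sigma_B\ge\big(2\sqrt\tau+(1+\tau)c\big)\sigma_A\sigma_B,$$
$$\sigma_X^2\sigma_{\phi(X)}^2=\operatorname{Cov}(X,\phi(X))^2+(\tau-1)^2(1-c^2)\sigma_A^2\sigma_B^2 .$$
Since $(2\sqrt\tau+(1+\tau)c)^2+(\tau-1)^2(1-c^2)=(1+\tau+2\sqrt\tau c)^2$, we obtain
$$\operatorname{corr}(X,\phi(X))\ge\frac{2\sqrt\tau+(1+\tau)c}{1+\tau+2\sqrt\tau c},$$
with equality if $\tau\sigma_A^2=\sigma_B^2$. The right-hand side is increasing in $c$. $\square$

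**Proof of Theorem 1.** *Upper bound.* Replacing $X$ by $X-\Delta$ can only increase $F^{(2)}$, and hence $V$. After a common translation, we may therefore assume that both means are zero.

Let $h''$ be the indicator of $\{F^{(2)}>G^{(2)}\}$, with $h(0)=h'(0)=0$. The function $h$ differs from $x\mapsto\int h''(z)(z-x)_+dz$ by an affine function. Thus $V=\mathbb Eh(X)-\mathbb Eh(Y)$. Taking expectations in Lemma 1 and minimizing over $\theta$ gives $2V\le R$.

*Lower bound.* By (1), for every $c$,
$$2V\ge\mathbb E(c-X)_+^2-\mathbb E(c-Y)_+^2. \tag{12}$$
For $p\in(0,\frac12]$, let $K_p$ equal $-\sqrt{(1-p)/p}$ with probability $p$, an event we call a crash, and $\sqrt{p/(1-p)}$ otherwise. It has mean zero and variance one.

Take $\theta$ and $e$ from Lemma 2, and put $\alpha=\langle x,e\rangle$, $\beta=\langle y,e\rangle$ and $\gamma=|y-\beta e|$. Since $x-\alpha e=\theta(y-\beta e)$, the four-scenario pair
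$$X=\mu_X+\alpha K_p+\theta\gamma K'_q,\qquad Y=\mu_Y+\beta K_p+\gamma K'_q$$
has the prescribed moments. Here $K'_q$ is distributed as $K_q$ and is independent of $K_p$.

Fix $q$. Outside the crash of $K_p$, the outcomes are bounded uniformly in $p$, so we can fix $c$ below all of them. As $p\to0$, the right-hand side of (12) tends to $\alpha_+^2-\beta_+^2=R$.

If $\operatorname{Cov}(X,Y)\ge0$, then $\alpha,\beta\ge0$. Choose $q$ with $\mu_X+\gamma\sqrt{q/(1-q)}<b$. All outcomes are then below $b$ for small $p$. $\square$

**Proof of Theorem 2.** Part (1) follows from (3) and $2V\le R$. For part (2), use the pairs just constructed, with $a$ equal to their smallest outcome. They all have the same $Q$, and $2(\tau-1)V\to(\tau-1)R>Q$. Hence (3) fails for small $p$. $\square$

**Proof of Proposition 1.** The quantity $\operatorname{Var}(X-\theta Y)$ is the squared norm of a linear function of $(\lambda,\theta)$. Each constraint is therefore linear, convex quadratic or a rotated second-order cone constraint.

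The last two constraints imply $r\ge R$. For $g>0$ this follows from (6). For $g=0$, the variable $X-\theta Y$ is constant, so $R=0$. Conversely, $r=R$ is feasible with $g=1-\theta^2$ and the $\theta$ of Lemma 2. $\square$

**Proof of Proposition 2.** With $\theta$ fixed, we have
$$\sigma_X^2+\frac{\tau-1}{1-\theta^2}\operatorname{Var}(X-\theta Y)=\frac{\tau-\theta^2}{1-\theta^2}\operatorname{Var}(X-\omega Y)+\text{constant},$$
$$\operatorname{Var}(X-\omega Y)=(1-\omega)\sigma_X^2+\omega\sigma_{X-Y}^2+\text{constant}.$$
Suppose that a portfolio with mean at least $\mu_{X^*}$ had a smaller value of $\operatorname{Var}(X-\omega Y)$. Its mean is at most $b$, so it would satisfy $(\tau-1)R<Q$. Adding a little of an asset with the largest mean would give a feasible portfolio with mean above $\mu_{X^*}$, a contradiction.

If all weights are positive, convexity shows that $X^*$ remains a minimizer, among portfolios with its mean, when short sales are allowed. The substitution $Z=(X-\omega Y)/(1-\omega)$ then gives the last claim. $\square$

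**Proof of Theorem 3.** The function $C$ is convex, and $\delta^*\ge\delta_{\bar\lambda}>0$. Let $\lambda^*$ attain $\delta^*$.

*Step 1: the first two inequalities.* For the moments $(\eta m,\eta\Sigma)$, we have $(\tau-1)R-Q=\eta C(\lambda)+O(\eta^2)$ uniformly on $\Lambda$. For a large constant $M$ and small $\eta$, the portfolio $(1-M\eta)\lambda^*+M\eta\bar\lambda$ is therefore feasible in (9). This proves the first inequality. The second follows from Theorem 2(1).

*Step 2: one crash direction suffices.* Choose vectors $\xi_0,\dots,\xi_n$ with Gram matrix $\Sigma$. Put $y=\xi_0$ and $x_\lambda=\sum_{i\ge1}\lambda_i\xi_i$. By assumption, $x_{\lambda^*}\ne y$. Take $\theta$ and $e$ from Lemma 2 at $x_{\lambda^*}$.

Let $C_e$ and $\bar C$ be obtained from $C$ by replacing $R$ with $R_e(x_\lambda)$ and with $|x_\lambda-\theta y|^2/(1-\theta^2)$, respectively. Then $C_e\le C\le\bar C$ on $\mathbb R^n$, with equality at $\lambda^*$. Both bounds are differentiable, so $C-C_e=o(|\lambda-\lambda^*|)$.

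We claim that $\lambda\in\Lambda$ and $C_e(\lambda)\le0$ imply $\delta_\lambda\le\delta^*$. If not, mixing $\lambda$ with a little of $\bar\lambda$ gives $\lambda'$ with $C_e(\lambda')<0$ and $\delta_{\lambda'}>\delta^*$. By convexity of $C_e$,
$$C\big(\lambda^*+t(\lambda'-\lambda^*)\big)\le t\,C_e(\lambda')+o(t)<0$$
for small $t>0$. This contradicts the definition of $\delta^*$ and proves the claim. Mixing with $\bar\lambda$ once more shows that, for $\lambda\in\Lambda$,
$$C_e(\lambda)\le\varepsilon\ \Longrightarrow\ \delta_\lambda\le\delta^*+O(\varepsilon). \tag{13}$$

*Step 3: the worst market.* Let $N$ be a vector of independent fair signs, projected onto the orthogonal complement of $e$. Take $K_p$ independent of $N$, with $p=\sqrt\eta$. Give asset $i$, including the benchmark $i=0$, the return
$$\eta m_i+\sqrt\eta\,\langle\xi_i,\ K_pe+N\rangle .$$
These returns have the required moments and are $O(\eta^{1/4})$. Their law therefore belongs to $\mathcal M_\eta$ for small $\eta$.

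Outside the crash, all returns exceed $c=-M'\sqrt\eta$ for a constant $M'$. In the crash, portfolio $\lambda$ returns $-\eta^{1/4}\langle x_\lambda,e\rangle+O(\sqrt\eta)$, and the benchmark satisfies the same formula with $y$. Thus (12) gives
$$2V\ge\eta R_e(x_\lambda)-O(\eta^{5/4})$$
uniformly over portfolios with $\Delta\ge0$. By (3), every portfolio that is feasible in (5) has $C_e(\lambda)\le O(\eta^{1/4})$. Now (13) gives the last inequality. $\square$

**Proof of Theorem 4.** *The bound.* Suppose that $\mu_Z\ge\mu_X$ and $\sigma_Z<\kappa\sigma_X$. Fix $w$ as in (4), and let $\phi=-u_w'$. Its chord slopes lie in $[1,\tau]$, so $\sigma_{\phi(X)}\ge\sigma_X$. Since $u_w'\ge0$, Lemma 3 gives
$$\mathbb E[u_w'(X)(Z-X)]\ge\operatorname{Cov}(\phi(X),X-Z)\ge\sigma_{\phi(X)}(\kappa\sigma_X-\sigma_Z)\ge\sigma_X(\kappa\sigma_X-\sigma_Z).$$
Let $X_t=X+t(Z-X)$. As $u_w'$ is $\tau$-Lipschitz for every $w$, formula (4) yields
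$$S(X_t)\ge S(X)+t\sigma_X(\kappa\sigma_X-\sigma_Z)-\tfrac\tau2t^2\,\mathbb E(Z-X)^2>S(X)$$
for small $t>0$. So $X_t$ is feasible, has mean at least $\mu_X$, and has a larger margin. This contradicts the choice of $X$.

*Equality.* Let $p_0=1-p_1-p_2>0$. Choose $L,b>0$ with
$$\tau p_1(1-p_1)L^2=p_2(1-p_2)b^2. \tag{14}$$
Let $X$ equal $-L$ in scenario 1, $b$ in scenario 2, and $0$ otherwise. Let $\phi(z)=\tau z$ for $z<0$ and $\phi(z)=z$ for $z\ge0$. In Lemma 3, $A$ equals $-L$ times the indicator of scenario 1, and $B$ equals $b$ times the indicator of scenario 2. Both equality conditions hold, so $\operatorname{corr}(X,\phi(X))=\kappa<1$.

Let $Z$ be the least-squares affine regression of $X$ on $\phi(X)$. Then $\mu_Z=\mu_X$ and $\sigma_Z=\kappa\sigma_X$. The residual $X-Z$ is nonzero and is orthogonal to $1$ and $\phi(X)$, so its three values alternate in sign. It is also a convex function of $X$, so the signs are $+,-,+$. Hence $Z<b$ in scenario 2, where $Z$ is largest.

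Let $Y=y_0:=b\big(1-\sqrt{p_0/(1-p_1)}\big)$ in scenario 2, and $Y=-p_1L/(1-p_2)$ otherwise. Choose $a$ below all outcomes. Then $\Delta=p_2(b-y_0)>0$. Jensen's inequality gives $F^{(2)}\ge G^{(2)}$ on $[a,0]$. On $[0,b]$, we have $G^{(2)}(z)-F^{(2)}(z)=p_2(z-y_0)_+$. The two areas in Definition 1 are therefore
$$\frac{p_0p_1L^2}{2(1-p_2)}\quad\text{and}\quad\frac{p_0p_2b^2}{2(1-p_1)}.$$
By (14), the second is $\tau$ times the first. So $X$ dominates $Y$ by $\tau$-ASSD. Moreover, $\mathbb Eu(X)=\mathbb Eu(Y)$ for $u=u_w$, where $w=\tau$ on $[a,0)$ and $w=1$ on $[0,b]$.

Take $X$, $Z$ and $Y$ as base assets. Only mixtures of $X$ and $Z$ attain the largest mean $\mu_X$. Since $u'=b-\phi$, we have $\mathbb E[u'(X)(Z-X)]=0$. By strict concavity, every such mixture other than $X$ has expected utility below $\mathbb Eu(Y)$, and is infeasible by (4). Thus $X$ is the unique solution of (5). $\square$

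**Proof of Theorem 5.** Write $\chi=\chi(u)$.

*Lower bound.* We may assume $\chi<\infty$. Let $X$ and $Z$ be as in Definition 4. Put $y=\mu_X$ and $D=u'(y)-u'(X)$. Optimality gives $\mathbb E[u'(X)(Z-X)]\le0$. Since $u'\ge0$ and $\mu_Z\ge\mu_X$, it follows that $\operatorname{Cov}(D,X)\le\operatorname{Cov}(D,Z)\le\sigma_D\sigma_Z$. Hence
$$\sigma_Z/\sigma_X\ge\operatorname{corr}(D,X).$$

Let $\ell=\inf_{x\ne y}s(x,y)$. Then $\ell>0$ and $\ell\le s(x,y)\le\chi\ell$ for all $x\ne y$. Therefore
$$\big(D-\ell(X-y)\big)\big(\chi\ell(X-y)-D\big)\ge0 .$$
Taking expectations gives
$$(1+\chi)\,\ell\operatorname{Cov}(D,X)\ge\mathbb ED^2+\chi\ell^2\sigma_X^2\ge2\sqrt\chi\,\ell\,\sigma_D\sigma_X .$$
This is the required lower bound.

*Upper bound.* If $\chi=1$, take $Z=X$. Otherwise, fix distinct $x,y,z$ with $s_1=s(x,y)>s_2=s(z,y)$. For small $\varepsilon>0$, let $X$ take the values $x$ and $z$ with probabilities
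$$\frac{\varepsilon}{s_1(x-y)^2}\quad\text{and}\quad\frac{\varepsilon}{s_2(z-y)^2},$$
and the value $y$ otherwise. Let $D=u'(y)-u'(X)$. Up to $O(\varepsilon^2)$,
$$\sigma_X^2=\varepsilon(1/s_1+1/s_2),\qquad \sigma_D^2=\varepsilon(s_1+s_2),\qquad \operatorname{Cov}(D,X)=2\varepsilon .$$

Let $Z$ be the affine regression of $X$ on $D$, and let the market consist of the mixtures of $X$ and $Z$. Then $\mu_Z=\mu_X$ and $\mathbb E[u'(X)(Z-X)]=0$, so $X$ is optimal by concavity. As $\varepsilon\to0$,
$$\frac{\sigma_Z}{\sigma_X}=\operatorname{corr}(D,X)\to\frac{2\sqrt{s_1/s_2}}{1+s_1/s_2}.$$
Finally, let $s_1/s_2$ approach $\chi$. $\square$

**Proof of Corollary 1.** Membership in $U_2^*(\tau)$ means that any two chord slopes of $u'$ have ratio at most $\tau$. It therefore implies $\chi(u)\le\tau$.

Conversely, any two chords either share an endpoint or both share an endpoint with a third chord. Their slopes thus have ratio at most $\chi(u)^2$. Both implications now follow from Theorem 5.

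A marginal utility consisting of two linear pieces with slope ratio $\tau$ has $\chi=\tau$, so the first implication is sharp. Logarithmic utility has $\chi=b/a$, and the ratio of its extreme second derivatives is $(b/a)^2$. So the second implication is sharp as well. $\square$

**Proof of Proposition 3.** Center both laws. After subtracting an affine function, we may assume that $\nabla f(0)=0$, so $|\nabla f(z)|\le|z|$. We claim that, for all $x,y$ and $r\in(0,1]$,
$$|f(x)-f(y)|\le\tfrac14\big(|x-y|^2/r+r|x+y|^2\big). \tag{15}$$

Suppose first that $\langle x,y\rangle\le0$. Integrating along rays from the origin bounds the left-hand side by $\frac12(|x|^2+|y|^2)$. Since $|x-y|\ge|x+y|$, this is the minimum of the right-hand side over $r\in(0,1]$.

Suppose next that $\langle x,y\rangle>0$. Identify the span of $x$ and $y$ with $\mathbb C$, or with its real axis, so that both arguments lie in $(-\pi/4,\pi/4)$. Using the principal root, the path $z(t)=((1-t)x^2+ty^2)^{1/2}$ joins $x$ to $y$ and satisfies $|z||z'|=\frac12|x-y||x+y|$. Hence $|f(x)-f(y)|\le\frac12|x-y||x+y|$, which implies (15).

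Now integrate (15) against a $W_2$-optimal coupling. For this coupling, $\mathbb E|X+Y|^2=2\sigma_X^2+2\sigma_Y^2-W_2^2$. This is at least $W_2^2$, because the independent coupling shows that $W_2^2\le\sigma_X^2+\sigma_Y^2$. Minimizing over $r\in(0,1]$ proves the inequality.

The bound is increasing in $W_2$ on the stated interval. For sharpness, place on a coordinate axis the pairs from Theorem 1 with equal means and $\sigma_{X-Y}=d$. Their covariance is nonnegative, $W_2\le d$, and
$$\zeta_2=2V-\tfrac12(\sigma_X^2-\sigma_Y^2)\to\tfrac12\,d\,\sigma_{X+Y}=\tfrac12\,d\sqrt{2\sigma_X^2+2\sigma_Y^2-d^2}.\qquad\square$$

## References

Baron, D. P. (1977). On the utility theoretic foundations of mean-variance analysis. *The Journal of Finance 32*(5), 1683–1697.

Bołbotowski, K. and G. Bouchitté (2025). Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\mathbb R^d)$. arXiv:2511.00232.

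Chen, L., S. He, and S. Zhang (2011). Tight bounds for some risk measures, with applications to robust portfolio selection. *Operations Research 59*(4), 847–865.

Chow, G. (1995). Portfolio selection based on return, risk, and relative performance. *Financial Analysts Journal 51*(2), 54–60.

de Klerk, E., F. Glineur, and A. B. Taylor (2017). On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optimization Letters 11*(7), 1185–1199.

Dentcheva, D. and A. Ruszczyński (2006). Portfolio optimization with stochastic dominance constraints. *Journal of Banking & Finance 30*(2), 433–451.

Dentcheva, D. and A. Ruszczyński (2010). Robust stochastic dominance and its application to risk-averse optimization. *Mathematical Programming 123*(1), 85–100.

Diaz, J. B. and F. T. Metcalf (1963). Stronger forms of a class of inequalities of G. Pólya–G. Szegő, and L. V. Kantorovich. *Bulletin of the American Mathematical Society 69*, 415–418.

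Guo, X., T. Post, W.-K. Wong, and L. Zhu (2014). Moment conditions for almost stochastic dominance. *Economics Letters 124*(2), 163–167.

Hansen, L. P. and R. Jagannathan (1991). Implications of security market data for models of dynamic economies. *Journal of Political Economy 99*(2), 225–262.

Hwang, T.-Y. and C.-Y. Hu (1994). The best lower bound of sample correlation coefficient with ordered restriction. *Statistics & Probability Letters 19*(3), 195–198.

Jorion, P. (2003). Portfolio optimization with tracking-error constraints. *Financial Analysts Journal 59*(5), 70–82.

Leshno, M. and H. Levy (2002). Preferred by "all" and preferred by "most" decision makers: Almost stochastic dominance. *Management Science 48*(8), 1074–1085.

Levy, H. and H. M. Markowitz (1979). Approximating expected utility by a function of mean and variance. *American Economic Review 69*(3), 308–317.

Liesiö, J., P. Xu, and T. Kuosmanen (2020). Portfolio diversification based on stochastic dominance under incomplete probability information. *European Journal of Operational Research 286*(2), 755–768.

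Light, B. (2026). Tractable relaxations of multivariate stochastic dominance via optimal transport and CVaR. arXiv:2607.29560.

Luo, C., P. Chen, and P. Jaillet (2024). Portfolio optimization based on almost second-degree stochastic dominance. *Management Science*, doi:10.1287/mnsc.2022.01092.

Markowitz, H. (1952). Portfolio selection. *The Journal of Finance 7*(1), 77–91.

Markowitz, H. (2014). Mean–variance approximations to expected utility. *European Journal of Operational Research 234*(2), 346–355.

Mei, Y., J. Liu, and Z. Chen (2022). Distributionally robust second-order stochastic dominance constrained optimization with Wasserstein ball. *SIAM Journal on Optimization 32*(2), 715–738.

Müller, A., M. Scarsini, I. Tsetlin, and R. L. Winkler (2022). Ranking distributions when only means and variances are known. *Operations Research 70*(5), 2851–2859.

Müller, A. and J. Wiesel (2026). Almost stochastic dominance via optimal transport. arXiv:2607.28215.

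Popescu, I. (2007). Robust mean-covariance solutions for stochastic optimization. *Operations Research 55*(1), 98–112.

Roll, R. (1992). A mean/variance analysis of tracking error. *Journal of Portfolio Management 18*(4), 13–22.

Simaan, Y. (1993). What is the opportunity cost of mean-variance investment strategies? *Management Science 39*(5), 578–587.

Tzeng, L. Y., R. J. Huang, and P.-T. Shih (2013). Revisiting almost second-degree stochastic dominance. *Management Science 59*(5), 1250–1254.
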